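# How Irregular Can an Optimal Coordination Network Be under Bounded Rationality?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider $N$ agents who play a stag hunt with task difficulty $\theta\in[0,1]$ on a connected network and revise their actions by Log-Linear Learning with a common rationality $\beta>0$. A network is optimal if it maximizes the stationary probability of the risk-dominant profile for its number of edges. Wang, Akyol and Vasconcelos asked whether regular networks are optimal at every rationality. We determine how far this principle extends. For $\theta\ne1/2$, the degrees of an optimal network differ by at most $40/(1-2\theta)^2$, whatever the number of agents, the edge budget and the rationality. We prove a matching lower bound: over all budgets and rationalities, the largest degree difference in an optimal network is of order $\min\{N,(1-2\theta)^{-2}\}$. For $\theta\in[2/5,3/5]$ and large even $K$, an explicit irregular network on $2K+1$ agents strictly outperforms every $K$-regular one at $\beta=1/K$. In contrast, if $\theta\le1/8$ or $\theta\ge7/8$ and the average degree exceeds an absolute constant, optimal networks are regular or near-regular at every rationality.

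## I. Introduction

A designer who cannot make agents more rational may still be able to choose who interacts with whom. Links let an agent's neighbors correct its mistakes, so a limited supply of links has to be placed with care.

Wang, Akyol and Vasconcelos [1] study this problem for the stag hunt under Log-Linear Learning (LLL), and recommend spreading the links as evenly as possible. They support this with an expansion for small rationality, a spectral bound, and a Gaussian approximation for large networks. They leave open whether regular graphs are exactly optimal for every rationality [1, Remark 5].

Two effects compete in this question. Unequal degrees are costly, but at low rationality their cost is proportional to $(1-2\theta)^2$. Short cycles are costly too, even at $\theta=1/2$, and regularity can force additional short cycles. We show that the second effect can win in arbitrarily large networks, and we find, up to a constant factor, how much irregularity it can produce.

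### A. Related Literature

*1) Network Design for Log-Linear Learning:* LLL goes back to Blume [2]. The interaction of connectivity and bounded rationality was studied in [3], [4] and then in [1], the closest work to ours. Theorem 8 of [1] asserts that regular or near-regular graphs are optimal for large $N$ and all $\beta$, under two degree conditions. Its argument replaces a moment generating function by that of a Gaussian limit. We do not use it, and we show that it cannot hold with a size threshold independent of $\beta$. The later paper [5] optimizes a mean-field objective for two levels of rationality.

*2) Extremal Partition Functions:* The design problem amounts to minimizing a ferromagnetic Ising partition function. The opposite problem, for regular graphs of given degree, is solved by cliques [6]. For minimization, the Bethe approximation gives a lower bound [7], which does not by itself identify finite minimizers. Hong asked the analogous question about near-regularity for minimizers of the spectral radius; see [8].

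*3) Triangles in Regular Graphs:* Graphs of given density with the fewest triangles are in general irregular [9]. Lo determined the minimum under a degree constraint in the range we need [10]. Our lower bound uses his construction and a stability version of his argument. Our explicit example rests on a known parity obstruction: regular graphs of odd order and degree just below $N/2$ contain many triangles [11], [12]. We prove the versions of these facts that we use.

### B. Our Contributions

- For $\theta\neq1/2$, the degrees of every optimal network differ by at most $40/(1-2\theta)^2$ (Theorem 1).
- For $|1-2\theta|\ge3/4$ and average degree above an absolute constant, they differ by at most one, for every $\beta$ (Theorem 2).
- For suitable budgets and rationalities, they differ by order $\min\{N,(1-2\theta)^{-2}\}$. Thus Theorem 1 can be improved only in its constant (Theorem 3 and Corollary 1).
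- For $\theta\in[2/5,3/5]$ and large even $K$, an explicit network on $2K+1$ agents beats all $K$-regular ones at $\beta=1/K$. This answers the question of [1] in the negative (Theorem 4).

### C. Notation

Let $\mathcal G(N,M)$ be the set of connected simple graphs on $[N]$ with $M$ edges, where $N\ge3$. A graph $G$ has edge set $\mathcal E$, adjacency matrix $A$, neighborhoods $\mathcal N_x$, degrees $d_x$ and $T(G)$ triangles. Its maximum and minimum degrees are $\Delta$ and $\delta$, and its *spread* is $D=\Delta-\delta$. A *weighted network* is a symmetric matrix $A$ with entries in $[0,1]$ and zero diagonal, and its degrees are its row sums. The symbol $\mathbb E_t$ averages over $t$ uniform in $[-1,1]$. Constants in $O(\cdot)$ are absolute.

### D. Organization

Section II sets up the model. Section III proves the upper bounds. Section IV proves the lower bound and presents the example. Section V concludes. The appendices contain the correlation inequalities we cite and two short proofs.

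## II. Problem Setup

### A. The design problem

Agent $x$ chooses $a_x\in\{0,1\}$ and receives $a_x\sum_{y\in\mathcal N_x}(a_y-\theta)$, where $\theta\in[0,1]$. Under LLL with rationality $\beta>0$, the stationary distribution is [1]

$$\mu_G(a\mid\beta)\propto\exp\big(\beta(\tfrac12a^{\mathsf T}Aa-\theta\mathbf 1^{\mathsf T}Aa)\big).$$

Set $a^\star=\mathbf 1$ if $\theta\le1/2$ and $a^\star=\mathbf 0$ otherwise.

**Definition 1.** A network $G\in\mathcal G(N,M)$ is *optimal* if it maximizes $\mu_G(a^\star\mid\beta)$ over $\mathcal G(N,M)$.

### B. Ising reparameterization

Let $s_x=1$ if $a_x=a_x^\star$ and $s_x=-1$ otherwise. Put

$$J=\beta/4,\qquad \eta=|1-2\theta|\in[0,1],\qquad \sigma_x=s_x+\eta .$$

The stationary weight of $s$ is proportional to $\exp(J\sum_{x<y}A_{xy}\sigma_x\sigma_y)$. This is the Ising measure with couplings $JA_{xy}$ and fields $B_x=J\eta d_x$, and it makes sense for weighted networks too. Let $Z$ be the sum of these weights. Then $\mu_G(a^\star\mid\beta)=e^{JM(1+\eta)^2}/Z(G)$, so the optimal networks are the minimizers of $Z$.

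For an Ising measure, write

$$m_x=\mathbb E s_x,\qquad h_x=\operatorname{artanh}m_x,\qquad C_{xy}=\operatorname{Cov}(s_x,s_y).$$

These refer to the stationary measure unless another one is indicated. We use the FKG, GKS and GHS inequalities, stated in Appendix A.

**Definition 2.** For a fixed weighted network, $\mathcal P_r$ is the class of Ising measures on sets $[N]\setminus S$ with $|S|\le r$, couplings $JA_{xy}$, and fields $B_x=J(\eta d_x+b_x)$ with $|b_x|\le r$. Here $d_x$ is still the degree in the whole network.

Thus $\mathcal P_0$ consists of the stationary measure. *Pinning* $x$ to $t\in[-1,1]$ means substituting $s_x=t$ in the weights. It maps $\mathcal P_r$ into $\mathcal P_{r+1}$. Sums involving a measure run over its remaining spins.

**Lemma 1.** Take a measure in $\mathcal P_r$, and let a superscript $t$ indicate that $x$ is pinned to $t$. Then

$$h_x=B_x+J\,\mathbb E_t\sum_yA_{xy}m_y^t,\tag{1}$$

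$$C_{xy}=(1-m_x^2)\,J\,\mathbb E_t\sum_zA_{xz}C^t_{zy}\qquad(y\ne x).\tag{2}$$

For the stationary measure,

$$h_x/J=\sum_yA_{xy}(\eta+m_y)-Q_x,\tag{3}$$

where $Q_x=\mathbb E_t[(m_x+t)V_x(t)]$ and $V_x(t)=J\sum_{y,z}A_{xy}A_{xz}C^t_{yz}$.

The term $Q_x$ is an exact form of the reaction term in the Thouless–Anderson–Palmer equations [13].

**Lemma 2.** Let $r\ge1$, $\eta\delta\ge2r$ and $\nu\in\mathcal P_r$. Then

$$|m_x^\nu-m_x|\le\frac{2r}{\eta\delta},\qquad m_x^\nu\ge\frac{\eta\delta-r}{\eta\delta+r}\,m_x\ge0,\qquad \sum_{y\ne x}C^\nu_{xy}\le\frac{2m_x^\nu}{\eta}.$$

Both lemmas are proved in Appendix B.

## III. Upper Bounds on Irregularity

### A. Redistributing the links of two agents

Fix distinct agents $u,v$ of $G\in\mathcal G(N,M)$. Let $W_u$ be the set of agents outside $\{u,v\}$ adjacent to $u$ but not to $v$. Define $W_v$ symmetrically, and let $W=W_u\cup W_v$.

A *signing* $\pi\in\{\pm1\}^W$ defines a graph $G_\pi$. Each $z\in W$ is joined to $u$ alone if $\pi_z=1$ and to $v$ alone otherwise, and all other edges are kept. Let $\pi^0$ be the signing that gives $G$.

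If $u,v$ are at distance at most two, call every signing *admissible*. Otherwise fix a shortest path $u,x_0,\dots,y_0,v$, and call $\pi$ admissible if $\pi_{x_0}\ne\pi_{y_0}$. Let $\langle\cdot\rangle$ denote expectation with $u$ and $v$ both pinned to $0$. This measure has nonnegative fields.

**Lemma 3.** If $G$ is optimal, then $\pi^0$ minimizes $\Psi(\pi)=\langle\cosh(J\pi\cdot\sigma)\rangle$ over admissible signings.

*Proof:* For admissible $\pi$, the agents $u,v$ are joined by a path in $G_\pi$, and every other agent has a path to one of them. Hence $G_\pi\in\mathcal G(N,M)$. Configurations with $s_u=s_v$ have weights independent of $\pi$. Those with $s_u=-s_v=\pm1$ have total weight $Z_1\langle e^{\pm J\pi\cdot\sigma}\rangle$, where $Z_1>0$ depends on neither $\pi$ nor the sign. ∎

The next lemma shows that an optimal network nearly equalizes the log-odds of its agents.

**Lemma 4.** Let $G$ be optimal with $\eta\delta\ge4$. Let $\bar m$ and $\bar c$ be the suprema, over $\nu\in\mathcal P_2$ and agents $x$, of $m_x^\nu$ and of $\sum_{y\ne x}C^\nu_{xy}/(\eta+m_x^\nu)$, respectively. Then

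$$H:=\frac{\max_xh_x-\min_xh_x}{J}\le\eta+\bar m+\bar c.$$

*Proof:* Assume $H>0$, and let $u,v$ attain the maximum and the minimum. Put $p=\mathbb P(s_u=1)\mathbb P(s_v=-1)$ and $q=\mathbb P(s_u=-1)\mathbb P(s_v=1)$, so that $p/q=e^{2JH}>1$. Since $C_{uv}\ge0$,

$$\rho:=\log\frac{\mathbb P(s_u=1,s_v=-1)}{\mathbb P(s_u=-1,s_v=1)}=\log\frac{p-C_{uv}/4}{q-C_{uv}/4}\ge2JH.$$

For $b\in[-1,1]^W$, let $\Lambda(b)=\log\langle e^{Jb\cdot\sigma}\rangle$, and let $m_z(b)$ be the mean of $s_z$ under the corresponding tilted measure. That measure lies in $\mathcal P_2$, so

$$0\le\partial_z\Lambda=J(\eta+m_z(b))\le J(\eta+\bar m).$$

Moreover, $\rho=\Lambda(\pi^0)-\Lambda(-\pi^0)$. If $|W_u|\le1$, it follows that $\rho\le2J(\eta+\bar m)$, and we are done.

Otherwise some $w\in W_u$ can have its sign flipped admissibly. Let $b$ be $\pi^0$ with coordinate $w$ set to zero. Then

$$\rho\le\Lambda(b)-\Lambda(-b)+2J(\eta+\bar m).$$

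Lemma 3, applied to this flip, gives $\langle\sinh(Jb\cdot\sigma)\sinh(J\sigma_w)\rangle\le0$. Now $\sinh(J\sigma_w)$ is a positive constant times $s_w+\gamma$, where $\gamma=\tanh(J\eta)/\tanh J\ge\eta$. Therefore

$$e^{\Lambda(b)}\big(\gamma+m_w(b)\big)\le e^{\Lambda(-b)}\big(\gamma+m_w(-b)\big).$$

Because $b_w=0$, we have $\big|\frac{d}{dt}\log(\gamma+m_w(tb))\big|\le J\bar c$ on $[-1,1]$. Hence $\Lambda(b)-\Lambda(-b)\le2J\bar c$. ∎

### B. A bound for every rationality

**Theorem 1.** Let $\theta\in[0,1]\setminus\{1/2\}$. For all $N$, $M$ and $\beta>0$, every optimal network satisfies

$$\Delta-\delta\le\frac{40}{(1-2\theta)^2}.$$

*Proof:* Assume $D>0$, and choose $u,v$ with $d_u=\Delta$ and $d_v=\delta$.

*Case 1: $\eta\delta\ge4$.* Lemmas 2 and 4 give $H\le2+2/\eta\le4/\eta$. Let $m=\min_xm_x>0$ and $m_{\max}=\max_xm_x$. By (1) and Lemma 2, $\operatorname{artanh}m\ge\frac35J\delta m$. Since $(1-m^2)\operatorname{artanh}m\le m$, concavity of $\tanh$ yields

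$$\delta(m_{\max}-m)\le J\delta(1-m^2)H\le\tfrac53H.\tag{4}$$

Apply (1) and Lemma 2 again, keeping only $\delta$ of the nonnegative terms in the sum for $u$:

$$h_u/J\ge\eta\Delta+\delta m-2/\eta,\qquad h_v/J\le\eta\delta+\delta m_{\max}+2/\eta.$$

Thus $\eta D\le\frac83H+4/\eta<15/\eta$.

In the remaining cases $\eta\delta<4$. Let $\ell=|W|\ge D$, and suppose for contradiction that $\ell>40/\eta^2$. Then $|W_v|<4/\eta<\eta\ell/10$.

*Case 2: $\eta\delta<4$ and $J\le\eta/4$.* By GKS,

$$\langle\pi^0\cdot\sigma\rangle\ge\eta|W_u|-2|W_v|\ge0.7\,\eta\ell .$$

Jensen's inequality gives $\Psi(\pi^0)\ge\cosh(0.7J\eta\ell)$.

The average of $\cosh(J\pi\cdot\sigma)$ over admissible signings is $\prod_{z\in W}\cosh(J\sigma_z)$, except that the factors for $x_0,y_0$, when these are defined, are replaced by the single factor $\cosh(J(s_{x_0}-s_{y_0}))$. By Lemma 3, $\Psi(\pi^0)\le\cosh^\ell(2J)\le e^{2J^2\ell}$.

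Differentiation shows that $\log\cosh y\ge y^2/(2+y)$ for $y\ge0$. Hence

$$0.49\,\eta^2\ell\le4+1.4J\eta\ell\le4+0.35\,\eta^2\ell.$$

So $\eta^2\ell<29$, a contradiction.

*Case 3: $\eta\delta<4$ and $J>\eta/4$.* We use $\cosh(y+y')\le e^{|y'|}\cosh y$. By Chebyshev's inequality, a uniformly random signing is admissible and satisfies $|\sum_z\pi_z|\le2\sqrt\ell$ with probability at least $1/4$. For every such signing,

$$\Psi(\pi^0)\le\Psi(\pi)\le e^{2J\eta\sqrt\ell}\langle\cosh(J\pi\cdot s)\rangle .$$

The last factor has mean $\cosh^\ell J$ over all signings. Hence $\Psi(\pi^0)\le4e^{2J\eta\sqrt\ell}\cosh^\ell J$.

In the other direction, GKS gives $\langle\prod_{z\in W}(\cosh J+s_z\sinh J)\rangle\ge\cosh^\ell J$. Therefore

$$\Psi(\pi^0)\ge e^{-4J|W_v|}\Psi(\mathbf 1)\ge\tfrac12e^{J\eta\ell-4J|W_v|}\cosh^\ell J.$$

Comparing the two bounds,

$$\ell\le\frac{\log8}{J\eta}+\frac{4|W_v|}{\eta}+2\sqrt\ell\le\frac{4\log8+16}{\eta^2}+2\sqrt\ell<0.61\ell+0.32\ell,$$

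a contradiction. ∎

### C. Optimality of regular graphs under strong risk dominance

**Theorem 2.** There is an absolute constant $K_0$ with the following property. If $\theta\in[0,1/8]\cup[7/8,1]$ and $2M/N\ge K_0$, then for every $\beta>0$ every optimal network has $\Delta-\delta\le1$. In particular, it is regular when $2M/N$ is an integer.

*Proof:* Here $\eta\ge3/4$, so Theorem 1 gives $D\le72$ and $\delta\ge K_0-72$. Below, $o(1)$ tends to zero as $\delta\to\infty$, uniformly in the network, $\beta$ and $\theta$.

Let $m=\min_xm_x$ and

$$\tau=\frac{(1-m^2)\operatorname{artanh}m}{\eta+m}.$$

The Taylor series shows that the numerator is at most $m-\frac23m^3-\frac2{15}m^5$. The maximum of $2m-2m^3-\frac25m^5$ on $[0,1]$ is attained at $m^2=(\sqrt{13}-3)/2$ and is below $0.748<\eta$. Consequently

$$\tau\le\tfrac13,\qquad\tau\le m/(\eta+m).\tag{5}$$

Fix $r$. By (4) and Lemma 2, $m_x^\nu=m+o(1)$ throughout $\mathcal P_r$, and likewise in $\mathcal P_{r+1}$. Then (1) gives $h_x^\nu=J\delta(\eta+m+o(1))$. The function $(1-y^2)\operatorname{artanh}y$ is uniformly continuous on $[0,1)$, so

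$$J\delta\,C^\nu_{xx}=\tau+o(1).\tag{6}$$

Let $\kappa_r$ be the supremum of $J\delta\sum_yC^\nu_{xy}$ over $\nu\in\mathcal P_r$ and $x$. For large $\delta$ all fields are at least $J\eta\delta/2$, so GHS gives $\kappa_r\le3$. By (2),

$$\sum_{y\ne x}C^\nu_{xy}\le C^\nu_{xx}\,\frac\Delta\delta\,\kappa_{r+1}.\tag{7}$$

Thus $\kappa_r\le\tau(1+\kappa_{r+1})+o(1)$. Iterating any fixed number of times, we obtain $\kappa_r\le\tau/(1-\tau)+o(1)$ for each fixed $r$.

Now use (5), (7) and $m/(\eta+m)^3\le4/(27\eta^2)$. They give

$$\bar c\le\frac{3m}{2(\eta+m)^2}+o(1)\le\tfrac{32}{81}(\eta+m)+o(1).$$

Lemma 4 yields $H\le\frac{113}{81}(\eta+m)+o(1)$. The first inequality of (4), with (6), yields $\delta(m_{\max}-m)\le H/3+o(1)$.

Up to $o(1)$, every $V_x(t)$ lies in $[\tau,\tau/(1-\tau)]$. The lower bound comes from the diagonal terms and the upper bound from $\kappa_1$. This interval has length at most $1/6$, so for all $u,v$,

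$$Q_u-Q_v\le\tfrac16\mathbb E_t|m+t|+o(1)=\frac{1+m^2}{12}+o(1)\le\frac{\eta+m}9+o(1).$$

Subtract (3) at an agent $v$ of degree $\delta$ from (3) at an agent $u$ of degree $\Delta$. We get

$$D(\eta+m)\le H+\delta(m_{\max}-m)+Q_u-Q_v.$$

Hence $D\le\frac43\cdot\frac{113}{81}+\frac19+o(1)=\frac{479}{243}+o(1)$. This is less than $2$ when $K_0$ is large. ∎

## IV. Irregular Optimal Networks

To compare two graphs with the same number of edges, we interpolate their adjacency matrices as $A_\alpha=A+\alpha\dot A$, where $\dot A=A'-A$ and $\alpha\in[0,1]$. Then $\sum_{x<y}\dot A_{xy}=0$ and

$$\frac{d}{d\alpha}\log Z(A_\alpha)=J\sum_{x<y}\dot A_{xy}\big[(\eta+m_x)(\eta+m_y)+C_{xy}\big].\tag{8}$$

### A. A matching lower bound

At low rationality, networks of spread much smaller than $\eta^{-2}$ are ranked approximately by their triangle counts.

**Lemma 5.** Let $\varepsilon=JN\le1/8$. Let $G,G'$ be graphs on $[N]$ with equally many edges. Suppose that all their degrees lie in one interval of length $L\le N$, and that $\eta^2L\le\varepsilon^2$. Then

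$$\log\frac{Z(G')}{Z(G)}=J^3\Big[T(G')-T(G)+O\big(\varepsilon N\,|\mathcal E\triangle\mathcal E'|\big)\Big].$$

*Proof:* Fix $\alpha$ and write $A$ for $A_\alpha$. Its degrees lie in the same interval. Consider the stationary measure and all measures obtained from it by pinning. In each of them the local fields have absolute value at most $2\varepsilon$, so $|m_x|\le2\varepsilon$.

By (2), the supremum $c^*$ of their off-diagonal covariances satisfies $c^*\le J+\varepsilon c^*$, so $c^*\le2J$. Substitution in (2) gives $C_{xy}=JA_{xy}+O(\varepsilon J)$ for $x\ne y$ in all these measures. A second substitution gives, for the stationary measure,

$$C_{xy}=JA_{xy}+J^2(A^2)_{xy}+O(\varepsilon^2J)\qquad(x\ne y).$$

Also $V_x(t)=J\sum_yA_{xy}^2+O(\varepsilon^2)$, so $Q_x=O(\varepsilon^2)$.

Put $g=\eta+\max_xm_x$ and $\omega=\max_xm_x-\min_xm_x$. Since $m_x\ge0$ and $\tanh$ is 1-Lipschitz, (3) gives

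$$g\le\eta+\varepsilon g+O(\varepsilon^2J),\qquad\omega\le JLg+\varepsilon\omega+O(\varepsilon^2J).$$

The products $(\eta+m_x)(\eta+m_y)$ therefore differ from one another by at most $2g\omega=O(JLg^2+\varepsilon^2J)=O(\varepsilon^2J)$.

Insert these estimates in (8) and integrate. The common value of the products cancels. The term $JA_{xy}$ contributes $\frac12J^2(|\mathcal E'|-|\mathcal E|)=0$. Finally, $\sum_{x<y}\dot A_{xy}(A^2)_{xy}$ is the derivative of $\frac16\operatorname{tr}A^3$, which counts triangles at the endpoints. ∎

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For every $N\ge3$ and $\theta\in[0,1]$, there are $\beta>0$ and an even $K$ such that $\mathcal G(N,KN/2)$ contains regular graphs, and every optimal network in it satisfies

$$\Delta-\delta\ge c\min\{N,(1-2\theta)^{-2}\}-2.$$

At $\theta=1/2$ the minimum is read as $N$.

*Proof:* Let $\varepsilon$ be a small absolute constant, and put $c=\varepsilon^2$. If $N<\varepsilon^{-2}$, the claim is trivial with $K=2$. Otherwise take $J=\varepsilon/N$ and an even $K$ with $|K-3N/5|\le1$.

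Suppose that $G$ is optimal and $D+2\le\varepsilon^2\min\{N,\eta^{-2}\}$. All its degrees are $(0.6+O(\varepsilon))N$. Lemma 5 compares $G$ with every graph that has the same number of edges and degrees in $[\delta-1,\Delta+1]$. Such graphs are connected, since their degrees exceed $N/2$.

*Step 1: $G$ has few triangles.* Following [10], join an independent set of size $N-K$ completely to a $(2K-N)$-regular bipartite graph on $K$ vertices. The result is $K$-regular and has $K(N-K)(2K-N)/2$ triangles. Optimality and Lemma 5 give

$$T(G)\le(0.024+O(\varepsilon))N^3.\tag{9}$$

*Step 2: $G$ has a large, nearly independent set.* For an edge $e$ or a triangle $f$, let $Nq(e)$ or $Nq(f)$ be the number of common neighbors of its vertices. Inclusion–exclusion gives

$$q(e)\ge0.2-O(\varepsilon),\qquad\sum_{e\subset f}q(e)\ge0.8+q(f)-O(\varepsilon).$$

Put $\psi(f)=\sum_{e\subset f}1/q(e)$. Since $1/y$ is convex and decreasing,

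$$\psi(f)\le10+\frac1{0.4+q(f)}+O(\varepsilon)\le12.5-q(f)+O(\varepsilon).$$

Call $e$ *heavy* if $q(e)>0.39$. If $f$ has no heavy edge, the same convexity gives

$$\psi(f)\le\frac1{0.2}+\frac1{0.21}+\frac1{0.39}+O(\varepsilon)\le12.4.$$

On the other hand, double counting gives $\sum_f\psi(f)=NM=(0.3+O(\varepsilon))N^3$. Since $12.5\times0.024=0.3$, these bounds and (9) imply three facts:

1. $T(G)=(0.024+O(\varepsilon))N^3$.
2. $\sum_fq(f)=O(\varepsilon N^3)$, so $G$ has $O(\varepsilon N^4)$ four-cliques.
3. All but $O(\varepsilon N^3)$ triangles contain a heavy edge, so there are at least $N^2/50$ heavy edges.

Some heavy edge therefore lies in $O(\varepsilon N^2)$ four-cliques. Its common neighborhood $I$ has at least $0.39N$ vertices and spans $O(\varepsilon N^2)$ edges.

*Step 3: an improving move.* The number of edges disjoint from $I$ is

$$M-\sum_{z\in I}d_z+O(\varepsilon N^2)\le(0.066+O(\varepsilon))N^2.$$

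Some $y\in I$ has $O(\varepsilon N)$ neighbors in $I$. Its neighborhood therefore spans at most $(0.066+O(\varepsilon))N^2$ edges. By averaging, some agent $x$ lies in at least $(0.072-O(\varepsilon))N^2$ triangles.

We make $x$ an approximate copy of $y$, as in Zykov symmetrization. Replace $\mathcal N_x$ by a set of the same size that avoids $x$ and differs from $\mathcal N_y$ in $O(\varepsilon N)$ elements. Every degree changes by at most one, and at most $2N$ pairs change. The triangle count drops by at least $(0.006-O(\varepsilon))N^2$. For small $\varepsilon$, Lemma 5 shows that $Z$ strictly decreases, a contradiction. ∎

**Corollary 1.** Uniformly in $N\ge3$ and $\theta\in[0,1]$, the largest spread of an optimal network, over all $M$ and $\beta>0$, is

$$\Theta\big(\min\{N,(1-2\theta)^{-2}\}\big).$$

*Proof:* The upper bound follows from Theorem 1 and $D<N$. The lower bound follows from Theorem 3 and the fact that $D\ge1$ when $M=N-1$. ∎

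### B. An explicit network that beats every regular one

The constant in Theorem 3 is small, so that theorem excludes regular optima only for $\theta$ very close to $1/2$. A finer comparison covers a substantial range.

Throughout this subsection, $K$ is large and even, $N=2K+1$, $J=1/(4K)$ and $\eta\le1/5$. Let $m$ be the unique solution of $m=\tanh((\eta+m)/4)$, and set $\chi=1-m^2$ and $\tau=\chi/4$. Since $0\le m\le\eta/3$,

$$\eta+m\le\tfrac4{15},\qquad\tfrac{56}{225}\le\tau\le\tfrac14.\tag{10}$$

**Lemma 6.** Let $A$ be a weighted network with degrees in $[K-1,K+1]$, and let $\Gamma=\chi(\mathrm{Id}-\chi JA)^{-1}$. For all $r\ge0$, $\nu\in\mathcal P_r$ and $x\ne y$,

$$m_x^\nu=m+O\Big(\frac{r+1}K\Big),\qquad C^\nu_{xy}=\Gamma_{xy}+O\Big(\frac{r+1}{K^2}\Big).$$

*Proof:* Let $\omega_r$ and $\omega_r'$ be the suprema of the two errors over $\mathcal P_r$. They are bounded uniformly in $r$. Since $Jd_x\le1/3$, equation (1) gives $\omega_r\le\omega_{r+1}/3+O((r+1)/K)$. Iteration proves the first estimate.

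The Neumann series shows that $\Gamma-\chi\,\mathrm{Id}$ has entries $O(1/K)$. Also $\Gamma_{xy}=\chi J\sum_zA_{xz}\Gamma_{zy}$ for $x\ne y$. Subtract this from (2). The change of prefactor, the term $z=y$, and the at most $r$ missing terms together contribute $O((r+1)/K^2)$. Hence $\omega'_r\le\omega'_{r+1}/3+O((r+1)/K^2)$, and iteration finishes the proof. ∎

Let $G^*$ be the complete bipartite graph with sides $X,Y$ of sizes $K,K+1$, with a matching of $K/2$ edges removed. It is connected and has $KN/2$ edges. Its degrees are $K+\zeta_x$, where $\zeta_x=1$ on $K/2$ agents of $X$, $\zeta_x=-1$ on $K/2$ agents of $Y$, and $\zeta_x=0$ elsewhere.

**Theorem 4.** For all sufficiently large even $K$, all $\theta\in[2/5,3/5]$ and every $K$-regular graph $G$ on $2K+1$ agents,

$$\mu_{G^*}(a^\star\mid1/K)>\mu_G(a^\star\mid1/K).$$

*Proof:* Suppose instead that $Z(G)\le Z(G^*)$. Interpolate from the matrix $A$ of $G$ to the matrix $A^*$ of any labeled copy of $G^*$. Along the path, put $\xi_x=m_x-m=O(1/K)$. Define

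$$F(A)=-\tfrac12\log\det(\mathrm{Id}-\tau A/K).$$

Its derivative along the path is $J\sum_{x<y}\dot A_{xy}\Gamma_{xy}$. Thus (8), Lemma 6 and our assumption give

$$2K\big(F(A)-F(A^*)\big)\le\frac{\eta+m}2\int_0^1\zeta^{\mathsf T}\xi\,d\alpha+O\Big(\frac{|\mathcal E\triangle\mathcal E^*|}{K^2}\Big).\tag{11}$$

*Step 1: a spectral lower bound.* Write

$$-\log(1-\tau\lambda)=\tau\lambda+\lambda^2\varphi(\lambda),\qquad\varphi(\lambda)=\int_0^\tau\frac{z\,dz}{1-z\lambda}.$$

The function $\varphi$ is convex on $[-1,1]$. The eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_N$ of $A/K$ lie in $[-1,1]$. Their first three power sums are $0$, $2+1/K$ and $6T/K^3$, where $T=T(G)$. Bounding $\varphi(\lambda_i)$ for $i\ge2$ by the tangent at $-1$ gives

$$2F(A)\ge\varphi(1)+\Big(1+\frac1K\Big)\varphi(-1)+\Big(\frac1K+\frac{6T}{K^3}\Big)\varphi'(-1).$$

The matrix $A^*$ differs from the complete bipartite matrix $A^\circ$ on $X,Y$ by a matrix of norm one. So all but two of its eigenvalues lie in $[-1,1]$. By first-order perturbation, with spectral gap of order $K$, the other two are

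$$\pm\Big(\sqrt{K(K+1)}-\frac{K/2}{\sqrt{K(K+1)}}+O(1/K)\Big)=\pm\big(K+O(1/K)\big).$$

The squares of the small eigenvalues thus sum to $K+O(1)$, and

$$2F(A^*)=\varphi(1)+\varphi(-1)+\varphi(0)/K+O(K^{-2}).$$

Subtracting,

$$2K\big(F(A)-F(A^*)\big)\ge\int_0^\tau\frac{z^2\,(6T/K^2-z)}{(1+z)^2}\,dz-O(1/K).\tag{12}$$

*Step 2: the structure of $G$.* The right side of (11) is $O(1)$, so (12) forces $T=O(K^2)$. Some agent then lies in $O(K)$ triangles. Its neighborhood has $K$ elements and spans $O(K)$ edges, so it sends $K^2-O(K)$ edges to its complement. Label $G^*$ so that $X$ is this neighborhood. Then $A$, $A^*$ and every $A_\alpha$ differ from $A^\circ$ in $O(K)$ entries, and the error term in (11) is $o(1)$.

Next take a maximum cut $(X',Y')$ of $G$. It leaves $O(K)$ edges uncut. Writing $e(\cdot)$ for the number of edges inside a set, regularity gives

$$K(|X'|-|Y'|)=2\big(e(X')-e(Y')\big).$$

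Both sides of the cut therefore have size $K+O(1)$. As $N$ is odd, at least $K/2$ edges are uncut.

Let $i_x$ count the uncut edges at $x$. Maximality gives $i_x\le K/2$. An uncut edge $xy$ forms at least $K-i_x-i_y-O(1)$ triangles with the opposite side, and different uncut edges give different triangles. Only $O(K^{1/4})$ agents have $i_x>K^{3/4}$, and they span $O(\sqrt K)$ edges. Hence $T\ge(1/4-o(1))K^2$.

The function $(3/2-z)/(1+z)^2$ is convex and decreasing on $[0,\tau]$. The density proportional to $z^2$ on this interval has mean $3\tau/4\le3/16$. By Jensen's inequality, (10) and (12), for large $K$,

$$2K\big(F(A)-F(A^*)\big)\ge\frac{\tau^3}3\cdot\frac{336}{361}-o(1)>\frac1{210}.\tag{13}$$

*Step 3: the cost of irregularity.* Call an agent *typical* if its row in $A_\alpha$ differs from its row in $A^\circ$ in at most $\sqrt K$ entries. All but $O(\sqrt K)$ agents are typical.

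Let $\Gamma^\circ=\chi(\mathrm{Id}-\chi JA^\circ)^{-1}$. In operator norm, $\|A_\alpha-A^\circ\|=O(\sqrt K)$, so $\|\Gamma-\Gamma^\circ\|=o(1)$. By Lemma 6, the covariance matrix after one pinning is within $O(1/K)$ in operator norm of the corresponding submatrix of $\Gamma$. For typical $x\in X$ it follows that

$$V_x(t)=J\,\mathbf 1_Y^{\mathsf T}\Gamma^\circ\mathbf 1_Y+o(1)=\frac{\tau}{1-\tau^2}+o(1).$$

The same value is obtained for typical $x\in Y$. So $Q_x=Q+o(1)$ for all typical agents, where $Q=m\tau/(1-\tau^2)$.

Write $\xi(X)$ and $\xi(Y)$ for the sums of $\xi$ over the two sides. Linearizing (3) gives, for typical $x\in X$,

$$\xi_x=\frac\tau K\big[\alpha(\eta+m)\zeta_x+\xi(Y)-Q+o(1)\big].\tag{14}$$

For typical $x\in Y$, the same holds with $\xi(X)$ in place of $\xi(Y)$. Atypical agents contribute $o(1)$ to the sums below. Summing (14) over each side and subtracting,

$$(1+\tau)\big(\xi(X)-\xi(Y)\big)=\tau\alpha(\eta+m)+o(1).$$

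In particular, $\xi(X)-\xi(Y)\ge-o(1)$. Summing (14) against $\zeta$ now gives

$$\zeta^{\mathsf T}\xi=\tau\alpha(\eta+m)-\frac\tau2\big(\xi(X)-\xi(Y)\big)+o(1)\le\tau\alpha(\eta+m)+o(1).$$

All errors are uniform in $\alpha$ and $\theta$. By (10), the right side of (11) is at most

$$\frac{\tau(\eta+m)^2}4+o(1)\le\frac1{225}+o(1).$$

This contradicts (13). ∎

**Remark 1.** For fixed $\theta\ne1/2$, the graphs in Theorem 4 satisfy both degree conditions of [1, Theorem 8], because the variance appearing there is of order $N^3$. Hence the size threshold in that statement cannot be independent of $\beta$. Our examples have $\beta$ of order $1/N$, so they do not contradict a version in which $\beta$ is fixed before $N\to\infty$.

**Remark 2.** The improvements exhibited in Theorems 3 and 4 are of order $1/N$ in log-probability. These theorems concern the shape of optimal networks. They do not say that the best regular network performs much worse.

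## V. Conclusions and Future Work

For every task difficulty $\theta\ne1/2$ in $[0,1]$, spreading links evenly is correct up to $O((1-2\theta)^{-2})$ links per agent. No smaller order is valid across all sizes, budgets and rationalities. Exact regularity depends on the task. At large integer average degree, it holds for every rationality when $|1-2\theta|\ge3/4$. When $|1-2\theta|\le1/5$, it fails for arbitrarily large networks at suitable rationalities.

We have not determined what happens between $1/5$ and $3/4$, or whether there is a single threshold. We also do not know whether Theorem 2 needs its condition on the average degree.

## Appendix A: Auxiliary Results

**Lemma 7 (Correlation inequalities).** Consider the measure on finitely many spins $s_x\in\{\pm1\}$ proportional to $\exp(\sum_{x<y}J_{xy}s_xs_y+\sum_xB_xs_x)$, with all $J_{xy}\ge0$.

- **FKG** [14]. Increasing functions have nonnegative covariance. In particular, $\partial m_x/\partial B_y=C_{xy}\ge0$.
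- **GKS** [15]. If $B\ge0$, then $\mathbb E\prod_{x\in S}s_x\ge0$ for every set $S$.
- **GHS** [16]. If $B\ge0$, then $\partial^2m_x/\partial B_y\partial B_z\le0$ for all $x,y,z$.

For $B\ge0$, GHS makes $\lambda\mapsto m_x(\lambda B)$ concave on $[0,\infty)$, and this function vanishes at zero. We use GHS through the two consequences

$$m_x(\lambda B)\ge\lambda m_x(B)\quad(0\le\lambda\le1),\qquad\sum_yB_yC_{xy}\le m_x.\tag{15}$$

## Appendix B: Proofs

### A. Proof of Lemma 1

Let $f(t)$ be the logarithm of the total weight with $s_x=t$, including the factor $e^{B_xt}$. Then $2h_x=f(1)-f(-1)$ and $f'(t)=B_x+J\sum_yA_{xy}m_y^t$. This proves (1). Differentiating (1) in $B_y$ gives (2).

Put $R(t)=\sum_yA_{xy}m_y^t$, so that $R'=V_x$. Integration by parts gives

$$Q_x=\frac{1+m_x}2R(1)+\frac{1-m_x}2R(-1)-\mathbb E_tR(t)=\sum_yA_{xy}m_y-\mathbb E_tR(t).$$

Together with (1), this is (3). ∎

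### B. Proof of Lemma 2

Let $S$ be the set removed in $\nu$, and put $\alpha=r/(\eta\delta)\le1/2$. Let $m_x^\pm$ be the means on $[N]\setminus S$ under the fields $(1\pm\alpha)J\eta d_y$. By FKG, $m_x^\nu\in[m_x^-,m_x^+]$. Conditioning the stationary measure on the spins in $S$ shows that $m_x$ lies in the same interval. By (15), $m_x^-\ge\frac{1-\alpha}{1+\alpha}m_x^+\ge0$. The first two claims follow.

For the third, work under $\nu$, and let $L_y=B_y+J\sum_zA_{yz}s_z$. The conditional mean of $s_y$ given the other spins is $\tanh L_y$, and $L_y-\tanh L_y$ is increasing in the spins. For $y\ne x$, FKG gives

$$C_{xy}=\operatorname{Cov}(s_x,\tanh L_y)\le J\sum_zA_{yz}C_{xz}.$$

Sum over $y\ne x$, use $Jd_z\le2B_z/\eta$, and apply (15). ∎
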